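# Severely ill-posed inverse problems on bounded supports: the logarithm of the operator and the exact minimax risk in analytic exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rates of convergence for severely ill-posed problems $r=T\varphi$ are usually derived from an assumed link between $T$ and a Sobolev scale. We compute the operator $\log(T^*T)$ that enters this link, for two classes of analytic kernels on bounded Lipschitz domains of any dimension. For exponential kernels whose parameter is nondegenerate and either bounded or has regular superexponential tails, it is asymptotically a multiple of $D\log D$, where $D$ is the degree operator of orthogonal polynomials. For a class of kernels with complex singularities and a bounded nondegenerate parameter, it has the order of $D$. The usual two-sided logarithmic link is therefore false throughout the first class, which contains the truncated Normal model. For instrumental regression in that class we obtain the exact asymptotic minimax risk over Sobolev balls, for the function and its derivatives. It is a power of $\log\log n/\log n$, with a constant given by the pluricomplex Green function of the support. In the second class we obtain the exact order. One Tikhonov estimator attains these risks without knowing the operator or the smoothness, even if the first stage of a bounded instrument is only Hölder continuous.

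**Keywords:** inverse problem, Hilbert scale, link condition, instrumental variable, deconvolution, pluripotential theory.

**JEL Classification:** primary C14, secondary C26

## 1 Introduction

Deconvolution and nonparametric instrumental regression both ask for the solution of
$$r=T\varphi \tag{1.1}$$
when $r$ and $T$ have to be estimated. In the first problem $T$ is convolution with an error density. In the second, $r=\mathbb E[Y|W]$ and $T\varphi=\mathbb E[\varphi(Z)|W]$. Johannes, Van Bellegem, and Vanhems (2007), henceforth JVV, treat the two together by linking $T$ to a Hilbert scale $(H_t,\|\cdot\|_t)$. For infinitely smoothing operators their condition (2.4) is
$$c\|h\|_{-a}\le\big\||\log(T^*T)|^{-1/2}h\big\|\le C\|h\|_{-a}. \tag{1.2}$$
For $\varphi\in H_p$ it gives a squared $H_s$-risk of order $(\log n)^{-(p-s)/a}$. Assumptions with the same role appear in Chen and Reiss (2011) and Chen and Christensen (2018).

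The motivating example is the Normal model. Without truncation its singular functions are Hermite polynomials, and (1.2) can be checked in the Hermite scale. Much of the theory, however, is written for regressors with bounded support, where the singular functions are rarely explicit. In that setting the exponential families of Newey and Powell (2003) give a primitive condition for identification. To our knowledge, neither their link condition nor their minimax rate is known.

This paper replaces (1.2) by a computation. Let $Z$ range over a bounded Lipschitz domain in $\mathbb R^d$, and let the density of $(Z,W)$ be $g(z)q(w)\exp\{\zeta(w)\cdot\tau(z)\}$, with $g>0$ analytic and $\tau$ an analytic diffeomorphism. Suppose that $\zeta(W)$ is nondegenerate, with tails like $\exp(-|\zeta|^\gamma)$ for some $\gamma>1$. The value $\gamma=\infty$ stands for a bounded instrument, and Assumption 4.1 gives the precise conditions. With $\theta=1-1/\gamma$, we prove that
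$$-\log(T^*T)\sim2\theta\,D\log D$$
as quadratic forms, where $D$ multiplies an orthogonal polynomial in $\tau$ by its degree. It follows that (1.2) fails in the Sobolev scale for every $a$. The minimax risk over the Sobolev ball $\|\varphi\|_p\le\rho$ is
$$(1+o(1))\,\rho^2\Big(2\theta\ell\,\frac{\log\log n}{\log n}\Big)^{2(p-s)}. \tag{1.3}$$
The length $\ell$ depends only on the support and on $\tau$. It is half the diameter when the support is convex and $\tau$ is affine. The instrument thus enters (1.3) only through its tail index. For logistic, Student, Frank and Clayton designs on bounded supports, we show instead that $-\log(T^*T)$ has the order of $D$ and that the risk has exact order $(\log n)^{-2(p-s)}$. We do not determine the constant in this second case.

The closest earlier results concern convolution and Fourier transforms. Widom (1964) found the logarithmic asymptotics of the eigenvalues of smooth convolutions on an interval. Eigenvalues alone do not determine risks over Sobolev balls. Powers of $\log\log n/\log n$ arise in Meister (2007), for compactly supported deconvolution, and in Gaillac and Gautier (2022), for random coefficients. Our extrapolation of Taylor polynomials follows Meister's idea, and moment matching is a standard route to lower bounds (Wu and Yang (2020)). Exact constants due to a dominating bias are known for operators that are diagonal in the Fourier basis (Efromovich (1997), Butucea and Tsybakov (2008)). We also borrow the use of operator monotonicity from Böttcher, Hofmann, Tautenhahn, and Yamamoto (2006). Extremal plurisubharmonic functions were connected to Hilbert scales by Zakharyuta (1974), and their slope on the real domain governs the Bernstein inequalities of Baran (1992).

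Section 2 introduces the two scales. Section 3 computes the logarithm and bounds the risk in terms of the errors in $\hat r$ and $\hat T$. Section 4 treats deconvolution and instrumental regression. The proofs are in the appendices.

## 2 Hilbert scales

### 2.1 The Sobolev scale

Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary, and let $H$ be the real space $L^2(\Omega)$. Write $\hat u(\xi)=\int e^{i\xi\cdot z}u(z)dz$, and fix an integer $m\ge1$, as large as desired. Put
$$\|h\|_m^2=\inf\Big\{(2\pi)^{-d}\int(1+|\xi|^2)^m|\hat u(\xi)|^2d\xi:\ u|_\Omega=h\Big\}.$$
Let $B\ge I$ be the self-adjoint operator with $\|B^{m/2}h\|=\|h\|_m$, and set $\|h\|_t=\|B^{t/2}h\|$. For $0\le t\le m$, the space $H_t$ is the Sobolev space of order $t$ on $\Omega$, without boundary conditions. By duality, with $h$ extended by zero,
$$\|h\|_{-m}^2=(2\pi)^{-d}\int(1+|\xi|^2)^{-m}|\hat h(\xi)|^2d\xi. \tag{2.1}$$
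Throughout, $0\le s<p\le m$ and $\rho>0$ are fixed.

### 2.2 The polynomial scale

Let $g>0$ and $\tau$ be real analytic near $\overline\Omega$. We assume that $\tau$ is one-to-one into $\mathbb R^d$ with invertible Jacobian $\tau'$, and we put $K=\tau(\overline\Omega)$.

Let $\mathcal P_N$ denote the polynomials of total degree at most $N$. Let $\Pi_N$ be the orthogonal projection of $H$ onto $\{g\cdot P\circ\tau:P\in\mathcal P_N\}$, with $\Pi_{-1}=0$. The *degree operator* is
$$D=\sum_{k\ge0}k(\Pi_k-\Pi_{k-1}).$$
Knowing $\Pi_Nh$ is the same as knowing the moments $\mu_j(h)=\int_\Omega\tau^jgh$ for all multi-indices $|j|\le N$.

### 2.3 Connection between the two scales

We write $\|P\|_E$ for the supremum of $|P|$ on a set $E$. The pluricomplex Green function of $K$ is
$$V_K(x)=\sup\{N^{-1}\log|P(x)|:\ N\ge1,\ P\in\mathcal P_N,\ \|P\|_K\le1\},\qquad x\in\mathbb C^d,$$
where complex coefficients are allowed. The map $\tau$ extends biholomorphically to a complex neighbourhood $U$ of $\overline\Omega$, and $\{V_K\le t\}\subset\tau(U)$ for small $t$. Define
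$$\Upsilon(t)=\max\{|\operatorname{Im}z|:\ z\in U,\ V_K(\tau(z))\le t\},\qquad \ell=\liminf_{t\downarrow0}\frac{\Upsilon(t)}t. \tag{2.2}$$
Theorem 3.3 will show that polynomials of degree $N$ resolve frequencies up to $N/\ell$.

**Example 2.1.** For $K=[-1,1]$, the set $\{V_K\le t\}$ is the ellipse with half-axes $\cosh t$ and $\sinh t$.

**(i)** If $\Omega$ is an interval and $K=[x_-,x_+]$, this gives
$$\ell=\max_{z\in\overline\Omega}\frac{\sqrt{(x_+-\tau(z))(\tau(z)-x_-)}}{|\tau'(z)|}.$$

**(ii)** If $\Omega$ is convex and $\tau$ is affine, then $\Upsilon(t)=\frac12\operatorname{diam}(\Omega)\sinh t$. Polynomials in one linear form give the upper bound, and restriction to the complex line through a diameter gives the lower bound. Hence $\ell=\frac12\operatorname{diam}(\Omega)$.

In general $K$ lies between two balls, and $|\operatorname{Im}\tau(z)|\asymp|\operatorname{Im}z|$ near $\overline\Omega$. By (ii), $\Upsilon(t)\asymp t$, so that $0<\ell<\infty$.

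## 3 Main results

We study operators $T$ from $H$ into a Hilbert space such that
$$\|Th\|^2=\int|F_h|^2d\nu,\qquad F_h(\zeta)=\int_\Omega\kappa(\tau(z),\zeta)\,g(z)h(z)\,dz, \tag{3.1}$$
where $\nu$ is a finite measure on $\mathbb R^d$.

We say that $\nu$ has *tail index* $\gamma\in(1,\infty)$ if, for some $A>0$,
$$\int e^{|\zeta|^\gamma/A}d\nu<\infty,\qquad\nu\{\zeta':|\zeta'-\zeta|\le t\}\ge t^Ae^{-A(1+|\zeta|^\gamma)}\quad(\zeta\in\mathbb R^d,\ 0<t\le1).$$
It has tail index $\infty$ if it has compact support and $\nu\{\zeta':|\zeta'-\zeta|\le t\}\ge t^A/A$ for $0<t\le1$ and all $\zeta$ in some closed ball $\Gamma_0$ of positive radius.

**Assumption 3.1.** *The operator satisfies (3.1), and one of the following cases holds.*

*Exponential case. The kernel $\kappa(x,\zeta)$ is $e^{\zeta\cdot x}$ or $e^{i\zeta\cdot x}$, and $\nu$ has tail index $\gamma\in(1,\infty]$. We then put $\theta=1-1/\gamma$ and $\lambda(k)=\theta k\log k$, with $\lambda(0)=0$.*

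*Singular case. The measure $\nu$ has tail index $\infty$, and the kernel has one of two forms.*

*(S1) $\kappa(x,\zeta)=E(\zeta\cdot x)$. Here $E$ is real analytic on an open interval containing $0$ and all $\zeta\cdot x$ with $\zeta\in\operatorname{supp}\nu$ and $x\in K$. Its Taylor coefficients at $0$ satisfy $|a_k|\ge c^{k+1}$ for some $c>0$ and all $k$.*

*(S2) $\kappa(x,\zeta)=(1+|x-\zeta|^2)^{-b}$ with $b>d/2$.*

### 3.1 The logarithm of the operator

Write $|T|=(T^*T)^{1/2}$. Inequalities between unbounded operators refer to their quadratic forms, which may take the value $+\infty$.

**Theorem 3.1.** *Under Assumption 3.1 the operator $T$ is injective.*

*(i) In the exponential case, for all $\beta,\epsilon\in(0,1)$ there are $c,C>0$ such that*
$$c\|e^{-(1+\epsilon)\beta\lambda(D)}h\|\le\||T|^\beta h\|\le C\|e^{-(1-\epsilon)\beta\lambda(D)}h\|,\qquad h\in H, \tag{3.2}$$
$$2(1-\epsilon)\lambda(D)-C\le-\log(T^*T)\le2(1+\epsilon)\lambda(D)+C. \tag{3.3}$$

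*(ii) In the singular case there are $\beta\in(0,1)$ and $c,C>0$ such that*
$$c\|e^{-CD}h\|\le\||T|^\beta h\|\le C\|e^{-cD}h\|,\qquad cD-C\le-\log(T^*T)\le C(D+1).$$

The operators $T^*T$ and $D$ need not commute. The theorem lets us decide the usual structural assumptions, including the polynomial source condition of Darolles, Fan, Florens, and Renault (2011).

**Corollary 3.2.** *Let Assumption 3.1 hold.*

*(i) In the exponential case the singular values satisfy $\log(1/\sigma_k)\sim(\theta/d)(d!\,k)^{1/d}\log k$. Condition (1.2) fails for every $a$ in every Hilbert scale whose generator has eigenvalues of exact polynomial order. This includes the Sobolev scales, periodic or not.*

*(ii) In the exponential case, $\varphi$ lies in the range of $|T|^\beta$ for some $\beta>0$ if and only if $(\varphi/g)\circ\tau^{-1}$ extends to an entire function of finite order. In the singular case this holds if and only if $\varphi$ extends analytically to a neighbourhood of $\overline\Omega$.*

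### 3.2 Exact risk when the operator is estimated

To pass from $D$ to Sobolev smoothness we need a sharp comparison of the two scales. It does not involve $T$.

**Theorem 3.3.** *In the setting of Section 2, as $N\to\infty$,*
$$\sup_{\|h\|_p\le1}\|h-\Pi_Nh\|\sim\Big(\frac\ell N\Big)^p,\qquad\sup_{\|h\|_p\le1,\ \Pi_Nh=0}\|h\|_s\sim\Big(\frac\ell N\Big)^{p-s}.$$

Given estimators $\hat r$ and $\hat T$, we use Tikhonov regularization in the Hilbert scale, as in JVV:
$$\hat\varphi=\arg\min_{\phi\in H_s}\ \|\hat T\phi-\hat r\|^2+\alpha\|\phi\|_s^2. \tag{3.4}$$
For an error level $\delta\to0$ we take any $\alpha$ such that
$$\log\alpha\sim\log\delta,\qquad \delta/\alpha=o(|\log\delta|^{-k})\ \text{ for every }k. \tag{3.5}$$
In the exponential case, define
$$N_\delta=\frac{\log(1/\delta)}{2\theta\log\log(1/\delta)},\qquad\mathcal R(\delta)=\rho^2\Big(\frac\ell{N_\delta}\Big)^{2(p-s)}.$$

**Theorem 3.4.** *Suppose that the exponential case of Assumption 3.1 holds, and let $\delta\to0$.*

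*(i) If $\|\varphi\|_p\le\rho$ and $\mathbb E\|\hat r-r\|^2+\mathbb E\|\hat T-T\|^2\le\delta$, then the estimator (3.4)–(3.5) satisfies, uniformly,*
$$\mathbb E\|\hat\varphi-\varphi\|_s^2\le(1+o(1))\mathcal R(\delta).$$

*(ii) There are $h_\delta$ with $\|h_\delta\|_p\le\rho$, $\|Th_\delta\|^2=o(\delta)$ and $\|h_\delta\|_s^2\ge(1-o(1))\mathcal R(\delta)$.*

*In the singular case, (i) and (ii) hold with the bounds $C|\log\delta|^{-2(p-s)}$ and $c|\log\delta|^{-2(p-s)}$, respectively.*

**Remark 3.1.** **(i)** The data $\hat r=0$ and $\hat T=T$ are admissible for both $h_\delta$ and $-h_\delta$. Hence no method improves on (i) in the exponential case, or on its order in the singular case.

**(ii)** The proof exhibits a threshold in the exponential case. The components of $\varphi$ of degree below $(1-\epsilon)N_\delta$ are recovered up to a power of $\delta$. Those above $(1+\epsilon)N_\delta$ are invisible.

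## 4 Examples

In this section $\alpha=\exp(\sqrt{\log n})/n$. Note that $\mathcal R(1/n)$ is the leading term of (1.3).

### 4.1 Deconvolution with estimated error density

Let $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent and $X$ has a density $\varphi$ supported in $\overline\Omega$. We observe independent i.i.d. samples of size $n$ from $Y$ and from $\varepsilon$. Take $g=1$ and $\tau(z)=z$. Let $\varphi_0$ be the uniform density on $\Omega$, and let $\mathcal F$ be the set of densities with $\|\varphi-\varphi_0\|_p\le\rho$.

Denote characteristic functions by $\chi_Y,\chi_\varepsilon$. Let $\tilde\chi_Y,\tilde\chi_\varepsilon$ be their empirical versions, set to zero for $|\zeta|>\log n$. In $L^2(\mathbb R^d)$ put
$$Th=\chi_\varepsilon\hat h,\qquad\hat Th=\tilde\chi_\varepsilon\hat h,\qquad\hat r=\tilde\chi_Y.$$
We use (3.4) with the penalty $\|\phi-\varphi_0\|_s^2$.

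**Proposition 4.1.** *If $|\chi_\varepsilon(\zeta)|^2d\zeta$ has tail index $\gamma\in(1,\infty]$, then*
$$\sup_{\mathcal F}\mathbb E\|\hat\varphi-\varphi\|_s^2\le(1+o(1))\mathcal R(1/n).$$
*If $\varepsilon$ is nondegenerate Normal, so that $\theta=1/2$, and $p>d/2$, then the minimax risk over $\mathcal F$ is $(1+o(1))\mathcal R(1/n)$, even when the error law is known.*

For Normal errors on the whole line the rate is $(\log n)^{-(p-s)}$ (JVV, Corollary 4.3). Meister (2007) observed that compact support improves it. The proposition gives the exact risk, in every dimension.

### 4.2 Nonparametric instrumental regression

We observe $n$ independent copies of $(Y,Z,W)$, where $\mathbb E[Y-\varphi(Z)|W]=0$.

**Assumption 4.1.** *The density of $(Z,W)$ on $\Omega\times\mathcal W$ is*
$$f(z,w)=g(z)\,q(w)\,\kappa(\tau(z),\zeta(w)),$$
*with $\Omega,g,\tau$ as in Section 2, and one of the following holds.*

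*(a) $\mathcal W=[0,1]^{d'}$, and $q$ is bounded and bounded away from zero. The map $\zeta$ is Hölder continuous of some positive order, and $\zeta(\mathcal W)$ has an interior point. The kernel is $e^{\zeta\cdot x}$, or (S1) with $\operatorname{supp}\nu=\zeta(\mathcal W)$, or (S2), and it is positive on $K\times\zeta(\mathcal W)$. We set $\gamma=\infty$.*

*(b) $\mathcal W=\mathbb R^d$, the kernel is $e^{\zeta\cdot x}$, and $\zeta$ is a bi-Lipschitz bijection of $\mathbb R^d$. Moreover $A^{-1}e^{-A|w|^\gamma}\le q(w)\le Ae^{-|w|^\gamma/A}$ for some $A>0$ and $\gamma\in(1,\infty)$. We set $d'=d$.*

For $\sigma>0$, let $\mathcal M$ be the set of laws in the model with design $f$, $\|\varphi\|_p\le\rho$ and $\mathbb EY^2\le\sigma^2$.

Put $J=\lceil\exp((\log n)^{1/3})\rceil$, and partition $[-J,J]^{d'}$ into cubes $A_k$ of side $1/J$. Let $\Pi_J^0$ be the orthogonal projection of $H$ onto the ordinary polynomials of degree at most $J$. We use (3.4), with the Euclidean norm, for the vectors
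$$\hat r_k=\frac1n\sum_{i=1}^nY_i\mathbb 1_{A_k}(W_i),\qquad(\hat T\phi)_k=\frac1n\sum_{i=1}^n(\Pi^0_J\phi)(Z_i)\mathbb 1_{A_k}(W_i). \tag{4.1}$$
This estimator uses none of $g,q,\kappa,\tau,\zeta,\gamma,p,\rho,\sigma$.

**Theorem 4.2.** *Under Assumption 4.1, the operator $Th=\mathbb E[h(Z)|W]$ satisfies Assumption 3.1. If the kernel is exponential, then*
$$\inf_{\tilde\varphi}\sup_{\mathcal M}\mathbb E\|\tilde\varphi-\varphi\|_s^2\ \sim\ \sup_{\mathcal M}\mathbb E\|\hat\varphi-\varphi\|_s^2\ \sim\ \rho^2\Big(2\theta\ell\,\frac{\log\log n}{\log n}\Big)^{2(p-s)}.$$
*The infimum runs over all estimators, including those that know $f$. For the kernels (S1) and (S2), both risks have exact order $(\log n)^{-2(p-s)}$.*

**Remark 4.1.** **(i)** Let $(Z,W)$ be nondegenerate bivariate Normal with nonzero correlation, truncated to $[0,1]^2$. The minimax risk is asymptotic to $\rho^2(\log\log n/\log n)^{2(p-s)}$, whatever the correlation. If only $Z$ is truncated, it is smaller by the factor $4^{-(p-s)}$. These are limits for a fixed design, and they are not uniform as the correlation tends to zero.

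**(ii)** With $E(u)=(1+u)^{-b}$, case (S1) covers the Frank copula with nonzero parameter, the Clayton copula with positive parameter on a compact rectangle in $(0,1)^2$, and truncated logistic location models. Case (S2) covers truncated multivariate Student location models.

**(iii)** With estimators of $r$ and $T$ that have a nonparametric rate $\delta=n^{-c}$, the bound of Theorem 3.4 is larger by the factor $c^{-2(p-s)}$. The estimator (4.1) avoids this loss. It need not approximate $T$ at any polynomial rate, because its cell averages already determine the moments that matter.

## A Proofs of Section 3

Constants $c,C>0$ may change from line to line. They do not depend on $h,N,M,\delta$ or $n$. We use the following classical facts. The first three hold for the closure $K$ of any bounded Lipschitz open set in $\mathbb R^d$; see Siciak (1962), Pawłucki and Pleśniak (1986), and Klimek (1991).

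**(F1)** The function $V_K$ is continuous, vanishes exactly on $K$, and equals $\log(1+|x|)+O(1)$. For $P\in\mathcal P_N$ we have $|P|\le e^{NV_K}\|P\|_K$.

**(F2)** (Bernstein–Walsh–Siciak.) Let $0<t'<t$. If $u$ is holomorphic and bounded by $1$ on $\{V_K<t\}$, then $\inf_{P\in\mathcal P_N}\|u-P\|_K\le Ce^{-t'N}$. The constant does not depend on $u$, by the uniform boundedness principle.

**(F3)** (Markov–Nikolskii.) For each multi-index $j$ there is $C$ such that $\|\partial^jP\|_K\le C(N+1)^C\|P\|_{L^2(K)}$ for $P\in\mathcal P_N$.

**(F4)** Let $\Gamma$ be a real ball, $M\ge1$ and $P\in\mathcal P_M$. Markov's inequality and Taylor's formula give $|P(\zeta')-P(\zeta)|\le\frac12\|P\|_\Gamma$ whenever $\zeta\in\Gamma$ and $|\zeta'-\zeta|\le\operatorname{radius}(\Gamma)/(3M^2)$. By (F1) and Cauchy's estimate, the coefficient of $\zeta^j$ has modulus at most $C_\Gamma^Mt^{-|j|}\|P\|_{t\Gamma}$, for every $t>0$.

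**(F5)** (Two constants theorem.) Let $O\subset\mathbb C^d$ be open and connected, and let it contain a real ball $\Gamma$ and a compact set $E$. There is $\beta\in(0,1)$ such that $\|F\|_E\le\|F\|_\Gamma^\beta\|F\|_O^{1-\beta}$ for all bounded holomorphic $F$ on $O$.

**(F6)** (Löwner–Heinz.) The logarithm and the powers $x^\beta$, $0<\beta\le1$, are operator monotone.

A unit vector in the range of $\Pi_N$ has the form $g\cdot P\circ\tau$. By (F3) and (F4), the coefficients of $P$ are bounded by $C^{N+1}$. Hence
$$\|\Pi_Nh\|\le C^{N+1}\max_{|j|\le N}|\mu_j(h)|. \tag{A.1}$$
Put $\Gamma_M=M^{1/\gamma}\Gamma_0$, where $\Gamma_0$ is the unit ball if $\gamma<\infty$.

**Lemma A.1.** *In the exponential case, let $\|h\|\le1$, $M\ge2$ and $N\le M$. Let $P_M$ be the Taylor polynomial of degree $M$ of $F_h$ at $0$. Then $|F_h-P_M|\le C^Me^{-\lambda(M)}$ within distance $1$ of $\Gamma_M$, and*
$$\|T(I-\Pi_M)\|\le C^Me^{-\lambda(M)}, \tag{A.2}$$
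$$\|\Pi_Nh\|\le C^MM^{\theta N}\|P_M\|_{\Gamma_M}, \tag{A.3}$$
$$\|P_M\|_{\Gamma_M}\le C^M\big(\|Th\|+e^{-\lambda(M)}\big). \tag{A.4}$$

**Proof.** The coefficient of $\zeta^j$ in $F_h$ has modulus $|\mu_j(h)|/j!$. The homogeneous part of degree $k$ is bounded by $C^{k+1}|\zeta|^k/k!$. Summing over $k>M$ for $|\zeta|\le CM^{1/\gamma}$ gives the first claim.

The tail condition gives $\||\zeta|^k\|_{L^2(\nu)}\le C^{k+1}k^{k/\gamma}$. Therefore
$$\|F_h-P_M\|_{L^2(\nu)}\le\sum_{k>M}C^kk^{-\theta k}\le C^Me^{-\lambda(M)}. \tag{A.5}$$
If $\Pi_Mh=0$ then $P_M=0$, which proves (A.2).

By (F4) and $j!\le M^{|j|}$, we have $|\mu_j(h)|\le C^MM^{\theta|j|}\|P_M\|_{\Gamma_M}$ for $|j|\le M$. Together with (A.1), this is (A.3).

Finally, (F4) shows that $|P_M|\ge\frac12\|P_M\|_{\Gamma_M}$ on a ball of radius $c/M^2$ centred in $\Gamma_M$. That ball has $\nu$-measure at least $C^{-M}$. Hence $\|P_M\|_{\Gamma_M}\le C^M\|P_M\|_{L^2(\nu)}$, and (A.5) gives (A.4). □

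**Lemma A.2.** *In the singular case, $\|T(I-\Pi_M)\|\le Ce^{-cM}$. Moreover there is $\beta\in(0,1)$ such that, for $\|h\|\le1$,*
$$\|\Pi_Nh\|\le C^{N+1}\|F_h\|_{\Gamma_0}^\beta,\qquad\|F_h\|_{\Gamma_0}\le C\|Th\|^\beta. \tag{A.6}$$

**Proof.** The functions $\kappa(\cdot,\zeta)$, $\zeta\in\operatorname{supp}\nu$, are holomorphic and uniformly bounded on a fixed neighbourhood of $K$. So (F2) gives the first claim.

Put $\eta=\|F_h\|_{\Gamma_0}\le C$. The functions $F_h$ are uniformly Lipschitz near $\Gamma_0$, so $|F_h|\ge\eta/2$ on a ball of radius $c\eta$ centred in $\Gamma_0$. Thus $\|Th\|^2\ge c\eta^{2+A}$, which is the second part of (A.6). By (A.1), it remains to prove $|\mu_j(h)|\le C^{N+1}\eta^\beta$ for $|j|\le N$. We allow $\beta$ to decrease from line to line.

*Case (S1).* The function $F_h$ is holomorphic and bounded by $C$ on a fixed connected neighbourhood of the convex hull of $\Gamma_0\cup\{0\}$. By (F5), $|F_h|\le C\eta^\beta$ on a fixed polydisc about $0$. The coefficient of $\zeta^j$ is $a_{|j|}(|j|!/j!)\mu_j(h)$, so Cauchy's estimate gives the bound.

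*Case (S2).* Let $u\,dx$ be the image of $gh\,dz$ under $\tau$. Then $F_h$ is the convolution of $u$ with $(1+|x|^2)^{-b}$. By (F5), $|F_h(\zeta)|\le C\eta^\beta$ for $|\zeta|\le2$. Now consider
$$|\omega|^{-2b}F_h(\omega/|\omega|^2)=\int_K\big(1-2\omega\cdot x+|\omega|^2(1+|x|^2)\big)^{-b}u(x)dx.$$
The expression in parentheses is a polynomial that is positive for real $\omega$. Hence this function extends holomorphically, with a uniform bound, to a fixed neighbourhood of the closed real unit ball. It is $O(\eta^\beta)$ for $1/2\le|\omega|\le1$, and so on the whole ball by (F5). Thus $|F_h(\zeta)|\le C\eta^\beta(1+|\zeta|)^{-2b}$ on $\mathbb R^d$, and $\|F_h\|_{L^1}\le C\eta^\beta$.

The Fourier transform of $(1+|x|^2)^{-b}$ is a positive multiple of $|\xi|^{b-d/2}\mathsf K_{b-d/2}(|\xi|)$, where $\mathsf K$ is the modified Bessel function. It is at least $ce^{-2|\xi|}$. Hence $|\hat u(\xi)|\le Ce^{2|\xi|}\eta^\beta$.

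Let $M>N$ and $0<t<1$. On the ball $|\xi|\le tM$, the Taylor polynomial of degree $M$ of $\hat u$ is bounded by $Ce^{2M}\eta^\beta+C(C_1t)^M$. By (F4),
$$|\mu_j(h)|\le Ct^{-N}C_2^M\big(e^{2M}\eta^\beta+(C_1t)^M\big),$$
where $C_1,C_2$ do not depend on $t$. Fix $t$ with $C_1C_2t\le1/e$. Taking $M=N+1+\lfloor c\log^+(1/\eta)\rfloor$ with $c$ small, or $M\to\infty$ if $\eta=0$, gives the bound. □

**Proof of Theorem 3.1.** (i) If $Th=0$, letting $M\to\infty$ in (A.3)–(A.4) gives $\Pi_Nh=0$ for every $N$. So $T$ is injective.

We claim that for $0<\beta_1<\beta_2<1$,
$$\|\Pi_Nh\|\le Ce^{\beta_2\lambda(N)}\|Th\|^{\beta_1}\|h\|^{1-\beta_1}. \tag{A.7}$$
Take $\|h\|=1$, and let $M\ge2$ be the least integer with $e^{-\lambda(M)}\le\|Th\|$. Then $\|Th\|\le C^Me^{-\lambda(M)}$. If $M\le N$, (A.7) is trivial. If $M>N$, use (A.3), (A.4) and $N\log(M/N)\le M$ to obtain
$$\log\|\Pi_Nh\|\le CM+\lambda(N)-\lambda(M)\le CM+\beta_2\{\lambda(N)-\lambda(M)\}\le C+\beta_2\lambda(N)-\beta_1\lambda(M).$$
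This proves the claim.

Choose $\beta<\beta_1<\beta_2<\min\{1,(1+\epsilon)\beta\}$. Decompose $h=\sum_{k\ge0}h^{(k)}$ according to the spectral intervals $(2^{-k-1},2^{-k}]$ of $|T|/\|T\|$. Apply (A.7) to each term and use the Cauchy–Schwarz inequality:
$$\|\Pi_Nh\|\le Ce^{\beta_2\lambda(N)}\sum_k2^{-k\beta_1}\|h^{(k)}\|\le Ce^{\beta_2\lambda(N)}\||T|^\beta h\|.$$
Multiplying by $e^{-(1+\epsilon)\beta\lambda(N)}$ and summing over $N$ gives the left side of (3.2).

By (A.2),
$$\|Th\|\le\sum_kC^{k+1}e^{-\lambda(k)}\|(\Pi_k-\Pi_{k-1})h\|\le C\|e^{-(1-\epsilon)\lambda(D)}h\|.$$
The right side of (3.2) follows from (F6).

Each side of (3.2) is an inequality $A_1\le A_2$ between bounded positive injective operators. By (F6), $\log(A_1+t)\le\log(A_2+t)$ for $t>0$. Let $t\downarrow0$, use monotone convergence, and divide by $\beta$. This gives (3.3).

(ii) Lemma A.2 gives injectivity and $\|\Pi_Nh\|\le C^{N+1}\|Th\|^{\beta_1}\|h\|^{1-\beta_1}$ for some $\beta_1\in(0,1)$. The last three paragraphs then apply with any $\beta<\beta_1$ and with exponents linear in the degree. □

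**Proof of Corollary 3.2.** The rank of $\Pi_N$ is $\binom{N+d}d$, so the $k$-th eigenvalue of $D$ is asymptotic to $(d!\,k)^{1/d}$. The min–max principle and (3.2) give the singular values. By the same principle, (1.2) would make $k^{1/d}\log k$ comparable to a power of $k$. This proves (i).

For (ii), put $\lambda(k)=k$ in the singular case. For bounded self-adjoint operators, $\|A_1h\|\le C\|A_2h\|$ for all $h$ implies that the range of $A_1$ lies in that of $A_2$ (Douglas (1966)). By Theorem 3.1 and (F6), the source condition therefore holds for some $\beta$ exactly when $\|\varphi-\Pi_N\varphi\|\le Ce^{-c\lambda(N)}$ for some $c,C>0$.

Under this bound, (F3) gives $(\varphi/g)\circ\tau^{-1}=\sum P_k$ with $P_k\in\mathcal P_k$ and $\|P_k\|_K\le Ce^{-c\lambda(k)}$. By (F1) the sum is entire of finite order in the exponential case, and holomorphic near $K$ in the singular case. The converses follow by truncating the Taylor series and from (F2), respectively. □

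**Lemma A.3.** *Let $\ell'>\ell$. For all large $N$, all $0\le t\le m$ and all $h$,*
$$\|(I-\Pi_N)h\|\le(\ell'/N)^t\|h\|_t,\qquad\|(I-\Pi_N)h\|_{-m}\le(\ell'/N)^m\|(I-\Pi_N)h\|.$$

**Proof.** Take $\ell<\ell''<\ell'$ and a small $t_0$ with $\Upsilon(t_0)/\ell''<t_0$. For $|\xi|\le N/\ell''$, the function $e^{i\xi\cdot z}/g(z)$ of $x=\tau(z)$ is bounded by $Ce^{N\Upsilon(t_0)/\ell''}$ on $\{V_K<t_0\}$. By (F2) it lies within $Ce^{-cN}$ of $\mathcal P_N$ on $K$.

If $\Pi_Nh=0$, it follows that $|\hat h(\xi)|\le Ce^{-cN}\|h\|$ for these $\xi$. By (2.1) and Plancherel's formula,
$$\|h\|_{-m}\le\{CN^{d/2}e^{-cN}+(\ell''/N)^m\}\|h\|.$$
This proves the second inequality. Its dual is the first inequality for $t=m$. Interpolation with the trivial case $t=0$ gives the rest. □

The next lemma is the converse. We turn a complex point where polynomials grow slowly into a real wave packet that is orthogonal to them.

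**Lemma A.4.** *Let $0<\ell'<\ell$. For all large $N$ there is $h\ne0$ with $\Pi_Nh=0$ and $\|h\|_m\le(N/\ell')^m\|h\|$.*

**Proof.** It suffices to construct $h$ along a subsequence of any given sequence $N\to\infty$. A complex $h$ is enough, since its real or imaginary part then works. Fix $\epsilon>0$ with $(1+3\epsilon)/\ell<1/\ell'$.

*Step 1: a functional that annihilates $\mathcal P_N$.* Let $z_N$ attain $\Upsilon(1/N)$, and write $x_N=\tau(z_N)=a_N+ib_N$. Along a subsequence, $z_N\to z_0\in\overline\Omega$ and $N\operatorname{Im}z_N\to y_0$, with $|y_0|\ge\ell$. Then $a_N\to x_0=\tau(z_0)$ and $Nb_N\to\tau'(z_0)y_0$. Define $\eta\in\mathbb R^d$ by
$$\tau'(z_0)^\top\eta=-(1+2\epsilon)y_0/|y_0|^2.$$
Thus $-N\eta\cdot b_N\to1+2\epsilon$.

Let $k=\lfloor\epsilon N/2\rfloor$. By (F1), $|P(x_N)|\le e^{1+\epsilon}\|P\|_K$ for $P\in\mathcal P_{N+2k}$. The Hahn–Banach and Riesz theorems give a complex measure $\varpi$ on $K$, of total variation at most $e^{1+\epsilon}$, such that $P(x_N)=\int P\,d\varpi$ on $\mathcal P_{N+2k}$.

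With $A=\operatorname{diam}K+1$ and the bilinear dot product, put
$$Q(x)=\Big(1-\frac{(x-a_N)\cdot(x-a_N)}{A^2}\Big)^k,\qquad\Lambda u=Q(x_N)u(x_N)-\int Qu\,d\varpi.$$
Then $\Lambda$ annihilates $\mathcal P_N$. Also $Q(x_N)\to1$, and $0\le Q\le1$ on $K$ for large $N$. Hence $\hat\Lambda(\xi)=\Lambda(x\mapsto e^{i\xi\cdot x})$ satisfies, for large $N$,
$$|\hat\Lambda(\xi)|\le Ce^{C|\xi|/N}\ \text{ on }\mathbb R^d,\qquad|\hat\Lambda(\xi)|\ge e^{1+2\epsilon}-e^{1+\epsilon}-o(1)\ \text{ if }|\xi-N\eta|\le1. \tag{A.8}$$
With $c_0=\epsilon/(2A^2)$ we also have $Q(y)\le\exp\{-c_0N|y-x_0|^2+o(N)\}$, uniformly on $K$.

*Step 2: a shift into the interior.* The set $K$ is the closure of a Lipschitz open set. So there are $\varrho>0$ and arbitrarily short vectors $v$ such that $y+v\in\operatorname{int}K$ whenever $y\in K$ and $|y-x_0|\le\varrho$. Fix such a $v$, so short that
$$V_K<c_0\varrho^2\ \text{ on }K+v,\qquad|\tau'(z_1)^\top\eta|<(1+3\epsilon)/\ell,$$
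where $z_1=\tau^{-1}(x_0+v)\in\Omega$. For $L\ge1$ put
$$\Psi(x)=\min_{y\in K}\{c_0|y-x_0|^2+L|x-v-y|^2\},\qquad x\in\mathbb R^d.$$
This function is continuous, grows quadratically, and vanishes only at $x_0+v$.

For some $L$ we have $\Psi>V_K$ outside $\operatorname{int}K$. Otherwise, let $L\to\infty$. The offending points stay bounded because $V_K$ grows logarithmically. In the limit we get $y\in K$ with $y+v\notin\operatorname{int}K$ and $c_0|y-x_0|^2\le V_K(y+v)<c_0\varrho^2$, which contradicts the choice of $v$. Fix such an $L$. Then
$$\Psi(x)-V_K(x)\ge c(1+|x|^2)\quad\text{for }x\notin\operatorname{int}K. \tag{A.9}$$

*Step 3: the wave packet.* Let $G(x)=\exp(-iN\eta\cdot x-2NL\,x\cdot x)$, and define $u(x)=\Lambda\big(y\mapsto G(x-v-y)\big)$ on $\mathbb R^d$. Then
$$\hat u(\xi)=\Big(\frac\pi{2NL}\Big)^{d/2}e^{i\xi\cdot v}\,\hat\Lambda(\xi)\,e^{-|\xi-N\eta|^2/(8NL)}.$$
All derivatives of $\hat\Lambda$ up to order $N$ vanish at $0$. Hence $\int_{\mathbb R^d}uP=0$ for $P\in\mathcal P_N$.

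By (A.8), $\|u\|_{L^2}\ge cN^{-d/2}$. Moreover the frequencies $|\xi-N\eta|>N^{2/3}$ contribute $O(e^{-cN^{1/3}})$ to every Sobolev norm of $u$. Therefore
$$\|\partial^ju-(-iN\eta)^ju\|_{L^2}=o(N^{|j|})\|u\|_{L^2},\qquad|j|\le m. \tag{A.10}$$

Next, $|G(x-v-x_N)|\le Ce^{-2NL|x-v-a_N|^2}\le e^{-NL|x-v-x_0|^2+o(N)}$. Together with the bound on $Q$, this gives
$$|u(x)|\le e^{-N\Psi(x)+o(N)} \tag{A.11}$$
uniformly on $\mathbb R^d$. On $K$ the same bound holds for the derivatives up to order $m$. By (F1), (A.9) and (A.11),
$$\Big|\int_KuP\Big|=\Big|\int_{\mathbb R^d\setminus K}uP\Big|\le Ce^{-cN}\|P\|_K,\qquad P\in\mathcal P_N. \tag{A.12}$$

*Step 4: return to $\Omega$.* Put $h^0=(u\circ\tau)|\det\tau'|/g$, so that $\int_\Omega h^0g\,P\circ\tau=\int_KuP$. By (A.12) and (F3), $\|\Pi_Nh^0\|$ is exponentially small. By (F3) again, so is $\|\Pi_Nh^0\|_m$.

Choose $\psi\in C_c^\infty(\Omega)$ equal to $1$ near $z_1$ and supported where $|\tau'^\top\eta|\le(1+3\epsilon)/\ell$. By (A.11), $\|(1-\psi)h^0\|_m$ is exponentially small and $\|\psi h^0\|\asymp\|u\|_{L^2}$. The chain rule and (A.10) give, in $L^2$,
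$$\partial^j(\psi h^0)=(-iN\tau'^\top\eta)^j\,\psi h^0+o(N^{|j|})\|u\|_{L^2}.$$
Extending $\psi h^0$ by zero, we obtain
$$\|\psi h^0\|_m\le(1+o(1))\big((1+3\epsilon)N/\ell\big)^m\|\psi h^0\|.$$
Since $\|u\|_{L^2}\ge cN^{-d/2}$, the exponentially small terms are negligible. So $h=h^0-\Pi_Nh^0$ has the required properties. □

**Proof of Theorem 3.3.** The upper bounds follow from Lemma A.3 and the interpolation inequality $\|h\|_s\le\|h\|^{1-s/p}\|h\|_p^{s/p}$.

For the lower bounds, let $\ell_1<\ell<\ell_2$, and take $h$ from Lemma A.4 for $\ell_1$, with $\|h\|=1$. Interpolation gives $\|h\|_p\le(N/\ell_1)^p$, and Lemma A.3 gives $\|h\|_s\ge(N/\ell_2)^s$. Let $\ell_1,\ell_2\to\ell$. □

**Lemma A.5.** *Let $\alpha$ satisfy (3.5), and let $N\to\infty$ with $N=O(|\log\delta|)$. Suppose that nonrandom operators $S=S_\delta$ satisfy $\mathbb E\|\hat r-\hat T\varphi\|^2+\mathbb E\|\hat T-S\|^2\le C\delta$. Suppose also that, for small $\delta$,*
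$$\|h\|\le1,\ \|Sh\|\le\sqrt\alpha\quad\Longrightarrow\quad\|\Pi_Nh\|\le\delta^c. \tag{A.13}$$
*Then $\mathbb E\|\hat\varphi-\varphi\|_s^2\le(1+o(1))\rho^2(\ell/N)^{2(p-s)}$, uniformly over $\|\varphi\|_p\le\rho$.*

**Proof.** Put $h=\hat\varphi-\varphi$ and $e=\hat r-\hat T\varphi$. The normal equation of (3.4) gives $\|\hat Th\|^2+\alpha\|h\|_s^2=\langle e,\hat Th\rangle-\alpha\langle\varphi,h\rangle_s$. Hence
$$\tfrac12\|\hat Th\|^2+\alpha\|h\|_s^2\le\tfrac12\|e\|^2+\alpha\rho\|h\|_{2s-p}. \tag{A.14}$$
In particular, $\|h\|_s\le\rho+\|e\|/\sqrt\alpha$ always.

The event $\mathcal G=\{\|e\|^2+\|\hat T-S\|^2\le\alpha\}$ fails with probability at most $C\delta/\alpha$. On $\mathcal G$ we have $\|h\|_s\le C$ and $\|Sh\|\le C\sqrt\alpha$, so $\|\Pi_Nh\|\le C\delta^c$. For $\ell'>\ell$, Lemma A.3 then gives
$$\|h\|_{-m}\le C\delta^c+(\ell'/N)^{m+s}\|h\|_s.$$
With $\vartheta=(p-s)/(m+s)$, interpolation yields
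$$\|h\|_{2s-p}\le\|h\|_{-m}^\vartheta\|h\|_s^{1-\vartheta}\le C\delta^{c\vartheta}+(\ell'/N)^{p-s}\|h\|_s.$$
Insert this in (A.14) and solve the quadratic inequality. On the whole sample space we obtain
$$\|h\|_s\le\rho(\ell'/N)^{p-s}+C\delta^{c\vartheta/2}+\|e\|/\sqrt\alpha+\rho\mathbb 1_{\mathcal G^c}.$$
By (3.5), the last three terms have root mean square $o(N^{s-p})$. Let $\ell'\downarrow\ell$. □

**Proof of Theorem 3.4.** In the exponential case, $\lambda(xN_\delta)\sim\frac x2\log(1/\delta)$ for fixed $x>0$, and $C^{N_\delta}=\delta^{-o(1)}$.

For (i), take $S=T$ and $N=\lfloor(1-\epsilon)N_\delta\rfloor$. Inequality (A.7) with $\beta_1>(1-\epsilon)\beta_2$ gives (A.13). Apply Lemma A.5 and let $\epsilon\downarrow0$.

For (ii), take $N=\lceil(1+\epsilon)N_\delta\rceil$. Theorem 3.3 gives $h$ with
$$\Pi_Nh=0,\qquad\|h\|_p\le\rho,\qquad\|h\|_s\ge(1-o(1))\rho(\ell/N)^{p-s}. \tag{A.15}$$
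By (A.2), $\|Th\|^2\le\delta^{1+\epsilon-o(1)}$. Let $\epsilon\downarrow0$ sufficiently slowly.

In the singular case use Lemma A.2 instead. Take $N=\lfloor c|\log\delta|\rfloor$ with $c$ small for (i), and $N=\lceil C|\log\delta|\rceil$ with $C$ large for (ii). □

## B Proofs of Section 4

Both lower bounds use two points. Suppose that the sample laws under $\varphi_*+h$ and $\varphi_*-h$ have total variation distance $\Delta$. By the parallelogram identity, the two squared losses of any estimate average at least $\|h\|_s^2$. Integrating against the minimum of the two laws gives
$$\max_\pm\mathbb E_\pm\|\tilde\varphi-(\varphi_*\pm h)\|_s^2\ge(1-\Delta)\|h\|_s^2. \tag{B.1}$$

**Proof of Proposition 4.1.** Here (3.1) holds with $\kappa=e^{i\zeta\cdot x}$ and $d\nu=|\chi_\varepsilon|^2d\zeta$. Since $|\chi_Y|\le|\chi_\varepsilon|$, both $\tilde\chi_Y$ and $\tilde\chi_\varepsilon$ have mean squared $L^2$-error at most
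$$C(\log n)^d/n+\nu\{|\zeta|>\log n\}\le C(\log n)^d/n.$$
Also $\|\hat T-T\|^2\le|\Omega|\,\|\tilde\chi_\varepsilon-\chi_\varepsilon\|_{L^2}^2$. The upper bound follows from Theorem 3.4, applied to $\varphi-\varphi_0$ and the data $\hat r-\hat T\varphi_0$, with $\delta=C(\log n)^d/n$.

For Normal errors, take $h$ as in (A.15)  with $N=\lceil(1+\epsilon)N_{1/n}\rceil$. Then $\int h=0$. For $d/2<t<p$, Theorem 3.3 gives $\|h\|_\infty\le C\|h\|_t\to0$. So $\varphi_0\pm h\in\mathcal F$ for large $n$.

To bound the distance between the laws, change coordinates affinely so that the error has the standard Normal density $f_\varepsilon$ and $\Omega$ has barycentre $0$. The moments of $h$ up to degree $N$ still vanish. Jensen's inequality gives $\varphi_0\star f_\varepsilon\ge cf_\varepsilon$, and therefore
$$\int\frac{(h\star f_\varepsilon)^2}{\varphi_0\star f_\varepsilon}\le C\iint e^{x\cdot x'}h(x)h(x')\,dx\,dx'\le\sum_{k>N}\frac{C^k}{k!}=n^{-1-\epsilon+o(1)}.$$
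Both sample laws thus have vanishing $\chi^2$-divergence from the sample law under $\varphi_0$. Apply (B.1) and let $\epsilon\downarrow0$. □

**Proof of Theorem 4.2.** *The operator.* Let $F_1$ be the transform of the constant function $1$. We have $\mathbb E[h(Z)|W]=(F_h/F_1)(\zeta(W))$. So (3.1) holds, with $\nu$ the image of $q(w)F_1(\zeta(w))^{-1}dw$ under $\zeta$.

In case (a) this weight is bounded above and below. Take $\Gamma_0\subset\zeta(\mathcal W)$. By Hölder continuity, the preimage of a ball of radius $t\le1$ centred in $\Gamma_0$ has volume at least $ct^C$. Hence the tail index is $\infty$. In case (b), $|\log F_1(\zeta)|\le C(1+|\zeta|)$, and the tail index is $\gamma$.

*Lower bound.* Take $h$ from Theorem 3.4(ii) with $\delta=1/n$. Let
$$Y=\pm\mathbb E[h(Z)|W]+\xi,$$
where $\xi\sim N(0,\sigma^2/2)$ is independent of $(Z,W)$. This is the reduction of Chen and Reiss (2011). For large $n$ both laws belong to $\mathcal M$, with $\varphi=\pm h$. The Kullback–Leibler divergence between the samples is $4n\|Th\|^2/\sigma^2\to0$. Apply (B.1).

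*Estimation errors.* Define $(S\phi)_k=\mathbb E[\phi(Z)\mathbb 1_{A_k}(W)]$. The model gives $\mathbb E\hat r=S\varphi$, and $\mathbb E\|\hat r-S\varphi\|^2\le\sigma^2/n$ because the cubes are disjoint.

The density of $Z$ is bounded and $\Pi^0_J$ has rank $O(J^d)$. Summing the variances of the matrix entries gives $\mathbb E\|\hat T-S\Pi^0_J\|^2\le CJ^d/n$. The supremum of $|f(\cdot,w)|$ on a fixed complex neighbourhood of $\overline\Omega$ is integrable in $w$. So (F2), applied to $\overline\Omega$, gives
$$\|S(I-\Pi^0_J)\|\le\int\|(I-\Pi^0_J)f(\cdot,w)\|\,dw\le Ce^{-cJ}.$$
The moment condition of Lemma A.5 therefore holds with $\delta=J^d/n$, and so does (3.5).

*Recovery of moments from cell averages.* It remains to check (A.13). Let $\|h\|\le1$ and $\|Sh\|\le\sqrt\alpha=n^{-1/2+o(1)}$. There is a real $P\in\mathcal P_M$ with $|F_h-P|\le n^{-1/2+o(1)}$ within a fixed distance of $\Gamma_M$. In the exponential case, take $M=\lceil N_{1/n}\rceil$ and $P=P_M$ from Lemma A.1. In the singular case, where $\Gamma_M=\Gamma_0$, take $M=\lceil C\log n\rceil$ and apply (F2) on a slightly larger ball.

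Let $|P|$ attain its maximum over $\Gamma_M$ at $\zeta(w^*)$. Choose a cube $A_k$ whose closure contains $w^*$ and lies in $\mathcal W$. In case (b) this is possible because $|w^*|^\gamma\le CM=o(\log n)$. In both cases $\int_{A_k}q\ge n^{-o(1)}$.

On $A_k$ we have $|\zeta(w)-\zeta(w^*)|\le CJ^{-c}=o(M^{-2})$. By (F4), $P\circ\zeta$ has constant sign there and modulus at least $\frac12\|P\|_{\Gamma_M}$. Since $(Sh)_k=\int_{A_k}q\,F_h\circ\zeta$, we conclude that
$$\|P\|_{\Gamma_M}\le n^{-1/2+o(1)}.$$

In the exponential case, (A.3) gives $\|\Pi_Nh\|\le n^{-\epsilon/2+o(1)}$ for $N=\lfloor(1-\epsilon)N_{1/n}\rfloor$. In the singular case, (A.6) gives (A.13) for $N=\lfloor c\log n\rfloor$ with $c$ small. Lemma A.5 completes the proof, on letting $\epsilon\downarrow0$ in the exponential case. □
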